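# Solving the trust region subproblem of optimal control in one sweep

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region subproblem for discrete-time optimal control (DTOC) is usually solved by sweeping the $N$ stages repeatedly, and solved afresh when one stage changes. We show that it admits an approximate dynamic programming recursion whose size and error are independent of $N$. Let $\Delta$ be the radius, and suppose that the optimal decrease divided by $\Delta^2$ lies in a prescribed interval with endpoint ratio $\kappa$. For relative accuracy $\varepsilon$, any tail of the horizon can then be replaced by one stage with $O(n_y\log(1/\varepsilon)\log(\kappa/\varepsilon))$ controls, where $n_y$ is the state dimension. This order is optimal for small $\varepsilon$. No convexity, stability or eigenvalue gap is assumed, and the hard case is included. Consequently one backward sweep suffices. For fixed stage dimensions, $\varepsilon$ and $\kappa$, the solution can be maintained implicitly in $O(\log N)$ operations per changed stage, and in $O(1)$ amortized operations per shift of a moving horizon. For a given subproblem, an interval with $\kappa=4$ can be found in $O(N)$ operations. All counts refer to exact real arithmetic.

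**Key words.** discrete-time optimal control, trust region method, hard case, dynamic programming, model reduction.

## 1 Introduction

Second order methods are practical for control problems with long horizons because the Newton step obeys a dynamic programming recursion. This paper asks whether the trust region step does too. Consider

$$
\text{(P)}\qquad \min \sum_{i=1}^{N-1}L_i(y_i,x_i)+L_N(y_N),\qquad y_{i+1}=T_i(y_i,x_i),\quad y_1=\bar y_1,
$$

with states $y_i\in R^{n_y}$, controls $x_i\in R^{n_x}$ and twice continuously differentiable data. Let $g$ and $H$ be the gradient and Hessian of the objective after the states are eliminated. A trust region iteration solves

$$
\text{(subP)}\qquad \phi^*=\min\{\phi(d):=g^Td+\tfrac12d^THd\ :\ \|d\|\le\Delta\}.
$$

Although $H$ is dense, $\phi$ has a stagewise form [8, 18]. Namely, $\phi(d)=q(d)-q(0)$, where

$$
q(d)=\sum_{i=1}^{N-1}q_i(w_i,d_i)+q_N(w_N),\qquad w_{i+1}=A_iw_i+B_id_i+c_i,\quad w_1=\bar w, \tag{1}
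$$

and the $q_i$ are quadratic polynomials. For (P) one has $c_i=0$ and $\bar w=0$. We allow arbitrary real data in (1).

Pantoja's procedure [18] finds the Newton step by one backward and one forward sweep. The backward sweep passes on only a quadratic function of the state. Stretches of the horizon can also be condensed separately and then combined [21].

The constraint in (subP) breaks this recursion, because its multiplier depends on all the stages. Coleman and Liao [7] therefore sweep repeatedly with trial multipliers. Liao [13] treats the hard case by adding bisection and inverse iteration, and proves finite termination without bounding the number of sweeps. General methods [11, 12, 17, 22] likewise make repeated use of the whole Hessian. In incremental estimation, Rosen, Kaess and Leonard [19] use dogleg steps, which avoid refactoring the problem for each new multiplier.

Our aim is to restore the recursion and to determine its size. Fix $0<\varepsilon\le1/2$ and $0<\alpha\le\beta$, and put

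$$
\kappa=\beta/\alpha,\qquad k=\log_2(1/\varepsilon)\,\log_2(\kappa/\varepsilon),\qquad W=(n_x+n_yk)^3 .
$$

An *answer* to (subP) is either a step $d$ with

$$
\|d\|\le\Delta,\qquad \phi(d)-\phi^*\le\varepsilon\max\{|\phi^*|,\alpha\Delta^2\}, \tag{2}
$$

or a correct report that $|\phi^*|>\beta\Delta^2$. Condition (2) has the form of the Moré–Sorensen criterion [17]. An operation is an exact arithmetic operation, square root or comparison. All implied constants in the theorems are absolute.

**Theorem 1.1** *There are deterministic algorithms with the following properties. Each gives an answer for any $\Delta$ and $\bar w$, which may be supplied at query time. The step is held implicitly.*

a) *One backward sweep replaces each successive tail of the horizon by a single stage with $O(n_yk)$ controls. It reads each stage once, uses $O(W)$ operations per stage, and stores $O((n_x+n_yk)^2)$ numbers. Afterwards $\phi(d)$ and $d_1$ cost $O(W)$ operations. If the intermediate bases are also saved, one forward sweep gives all of $d$.*

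b) *After $O(NW)$ preprocessing, a stage can be replaced, inserted or deleted in $O(W\log N)$ operations. Then $\phi(d)$ costs $O(W)$ operations, and any one $d_i$ costs $O(W\log N)$.*

c) *Deleting the first stage, appending a stage, changing the terminal cost, and obtaining $\phi(d)$ and $d_1$ each cost $O(W)$ amortized operations, whatever the length of the horizon.*

For small $\varepsilon$ the order $n_yk$ cannot be improved (Theorem 4.1).

The reduction uses rational Krylov spaces [20]. Al Daas and Gould [2], using bounds of Beckermann and Townsend [3], show that the trust region steps of one fixed problem lie close to a small subspace when the multiplier stays away from the spectrum. Recursive reduction of substructures is the basis of multilevel substructuring [4, 5]. There the number of retained modes depends on the spectrum, and the a priori error bound grows with the number of levels [9]. The requirement that repeated merging should not increase the error is taken from [1].

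The new difficulty is that the left end of the spectrum is unknown and moves whenever stages are joined. In the hard case the multiplier is determined by that very point. Carrying a fine grid of multipliers would take about $\varepsilon^{-1}\log(\kappa/\varepsilon)$ simultaneous recursions. We use a sparse grid that follows the spectrum, and show that its errors do not accumulate with the number of joins.

Section 2 develops this reduction. Section 3 proves Theorem 1.1 and shows how to find $\alpha$ and $\beta$. Section 4 gives lower bounds, and Section 5 contains concluding remarks.

We need the following background [11, 17]. A feasible $d$ solves (subP) if and only if, for some $\lambda^*\ge0$,

$$
(H+\lambda^*I)d=-g,\qquad H+\lambda^*I\succeq0,\qquad \lambda^*(\Delta-\|d\|)=0 .
$$

In the hard case $H+\lambda^*I$ is singular. For every $\lambda\ge0$,

$$
\inf_d\{2\phi(d)+\lambda\|d\|^2\}\le2\phi^*+\lambda\Delta^2,\quad\text{with equality at }\lambda=\lambda^*. \tag{3}
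$$

The left side is nonpositive, so $\lambda^*\Delta^2\le2|\phi^*|$.

## 2 Solving the trust region subproblem

We first describe the objects to be reduced. A *piece* is a finite-dimensional real vector space $E$ with symmetric bilinear forms $K,M$ and a linear *boundary map* $\partial:E\to R^r$. We require $M$ to be positive semidefinite on $E$ and positive definite on the *interior* $Z=\ker\partial$. Write $K(v)=K(v,v)$ and $P_\lambda=K+\lambda M$. For $b\in\partial E$ define

$$
S_E(\lambda,b)=\inf\{P_\lambda(v):\partial v=b\}\in[-\infty,\infty).
$$

This is nondecreasing in $\lambda$. When $b$ is omitted from an inequality, it holds for all $b\in\partial E$. A *subpiece* is a subspace $E'\subset E$ with $\partial E'=\partial E$, carrying the restricted forms.

A *join* of pieces $E_1,E_2$ is specified by two linear maps $\Gamma,\Pi$:

$$
E=\{(v_1,v_2):\Gamma(\partial v_1,\partial v_2)=0\},\qquad \partial(v_1,v_2)=\Pi(\partial v_1,\partial v_2).
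$$

The forms are added. We consider only joins that are again pieces. Clearly

$$
S_E(\lambda,b)=\inf\{S_{E_1}(\lambda,b_1)+S_{E_2}(\lambda,b_2):b_i\in\partial E_i,\ \Gamma(b_1,b_2)=0,\ \Pi(b_1,b_2)=b\}. \tag{4}
$$

A join of subpieces is a subpiece of the join. The interiors of $E_1$ and $E_2$, extended by zero, lie in the interior of $E$.

To put (1) in this form, introduce a homogenizing scalar $t$.

- Stage $i$ is the space of triples $(w_i,d_i,t)$. The form $K$ is the homogenization of $2q_i$, and $M=\|d_i\|^2$. The boundary is $(w_i,\,A_iw_i+B_id_i+c_it,\,t)$.
- The terminal piece consists of pairs $(w_N,t)$, with $K$ the homogenization of $2q_N$. The initial piece consists of pairs $(t\bar w,t)$, with $K=0$. Both have $M=0$ and the identity as boundary map.

Neighbours are joined by equating $t$ and their common state. The new boundary consists of $t$ and the states at the unjoined ends, so $r\le2n_y+1$. An interior vector is determined by its controls, so each such join is a piece.

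For any piece, let $X=\{v:M(v,Z)=0\}$. Then $E=X\oplus Z$ and $\dim X\le r$. Use $M$ as the inner product on $Z$, and define $\hat H:Z\to Z$ and $\hat G:X\to Z$ by

$$
K(x+z,z')=M(\hat Gx+\hat Hz,z')\qquad(x\in X,\ z,z'\in Z).
$$

Call $\lambda$ *regular* if $\hat H+\lambda I\succ0$. In that case $S_E(\lambda,b)$ is attained at

$$
v(\lambda,b)=x-(\hat H+\lambda I)^{-1}\hat Gx,\qquad x\in X,\ \partial x=b. \tag{5}
$$

Moreover, every $y$ with $\partial y=b$ satisfies

$$
P_\lambda(y)=S_E(\lambda,b)+P_\lambda(y-v(\lambda,b)). \tag{6}
$$

Fix an integer $p\ge2$. A subpiece $E'$ *matches* $E$ at a regular point $\sigma$ of $E$ if, for every $b$, it contains the Taylor coefficients of $v(\cdot,b)$ at $\sigma$ of orders $0,\dots,p-1$.

**Lemma 2.1** *Let $\sigma$ be regular for $E$.*

(i). *If $E'$ matches $E$ and $E''$ matches $E'$ at $\sigma$, then $E''$ matches $E$ at $\sigma$.*

(ii). *If $E$ is a join of $E_1,E_2$ and each $E_i'$ matches $E_i$ at $\sigma$, then the join of $E_1',E_2'$ matches $E$ at $\sigma$.*

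**Proof.** (i). Let $v'$ be the minimizer (5) for $E'$. By (6), it minimizes $P_\lambda(y-v(\lambda,b))$ over $y\in E'$ with $\partial y=b$. The Taylor polynomial of $v$ of degree $p-1$ is a competitor. Also $P_\lambda$ is uniformly positive definite on $Z$ near $\sigma$. Hence $v'-v=O(|\lambda-\sigma|^p)$, and the first $p$ coefficients agree.

(ii). The components of the minimizer in $E$ are $v_i(\lambda,b_i(\lambda))$, where $v_i$ is the minimizer for $E_i$ and $b_i(\lambda)\in\partial E_i$ is analytic near $\sigma$. Since $v_i$ is linear in $b_i$, their first $p$ coefficients lie in $E_i'$. These coefficients also satisfy the linear joining constraint. □

The next lemma expresses the error of a reduction as a change in $\lambda$. Errors of this kind pass through (4) without amplification.

**Lemma 2.2** *Let $E'$ match $E$ at $\sigma$. If $\tau=\sigma-\lambda\ge0$ and $\hat H+\sigma I\succeq2\tau I$, then*

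$$
S_{E'}(\lambda)\le S_E(\lambda+8\cdot4^{-p}\tau).
$$

**Proof.** Fix $b$ and diagonalize $\hat H+\sigma I$. Its eigenvalues $\mu_i$ are positive and at least $2\tau$. By (5), the interior coordinates of $v(\lambda,b)$ are $\xi_i(\lambda)=\xi_i(\sigma)/(1-\tau/\mu_i)$. Truncating the Taylor series after $p$ terms gives a vector of $E'$ with coordinate errors $(\tau/\mu_i)^p\xi_i(\lambda)$. By (6),

$$
S_{E'}(\lambda,b)-S_E(\lambda,b)\le\sum_i(\mu_i-\tau)(\tau/\mu_i)^{2p}\xi_i(\lambda)^2\le2\cdot4^{-p}\tau\sum_i\xi_i(\lambda)^2 .
$$

Put $\eta=8\cdot4^{-p}\tau$. Since $\eta\le\tau\le\mu_i-\tau$, we have $|\xi_i(\lambda+\eta)|\ge|\xi_i(\lambda)|/2$. With $y=v(\lambda+\eta,b)$,

$$
S_E(\lambda+\eta,b)=P_\lambda(y)+\eta M(y)\ge S_E(\lambda,b)+\frac\eta4\sum_i\xi_i(\lambda)^2 .
$$

The two inequalities give the result. □

We now choose the parameters:

$$
s=\lceil\log_2(1/\varepsilon)\rceil,\qquad p=s+2,\qquad h=2^{-s-2},\qquad \lambda_j=\varepsilon\alpha(1+h)^j .
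$$

Let $J$ be the least positive multiple of $2^s$ with $\lambda_{J-1}>3\beta$. For an integer $e\ge-1$, let $\mathcal N(e)$ consist of the following indices in $(e,J]$:

- all multiples of $2^s$;
- for each $0\le\ell<s$, the multiples of $2^\ell$ that do not exceed $e+6\cdot2^\ell$.

Since $(1+h)^{2^s}\ge5/4$, we have $|\mathcal N(e)|\le6s+J/2^s+1=O(\log(\kappa/\varepsilon))$.

**Algorithm 1** (reduction of a piece $U$)

1. Find the largest $e\in\{0,\dots,J\}$ for which $\lambda_e$ is not regular. Find an interior vector $z\ne0$ with $P_{\lambda_e}(z)\le0$. If there is no such $e$, set $e=-1$ and $z=0$.
2. Return the subpiece $R$ spanned by $X$, by $z$, and by
$$
(\hat H+\lambda_jI)^{-i}\hat GX,\qquad j\in\mathcal N(e),\quad1\le i\le p .
$$

By (5), $R$ matches $U$ at each $\lambda_j$ with $j\in\mathcal N(e)$. Its dimension is at most $r+1+rp|\mathcal N(e)|$, which is $O(n_yk)$ for the pieces of (1).

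Suppose $U$ is a stage or a join of two reduced pieces of (1). Then forming and reducing $U$ takes $O(W)$ operations. Indeed, we tridiagonalize $\hat H$ once, find $e$ by bisection, and obtain $z$ from the first nonpositive Cholesky pivot. We then solve $O(n_yk)$ tridiagonal systems, select a basis, and restrict the forms.

Consider any binary tree with pieces at its leaves and joins at its other vertices. Let $E_u$ be the exact piece at vertex $u$. At a leaf put $U_u=E_u$. At any other vertex let $U_u$ be the join of the reduced pieces of its children. Let $R_u$ and $e_u$ be the results of Algorithm 1 applied to $U_u$. Thus $R_u\subset U_u\subset E_u$.

**Theorem 2.3** *For every tree, every vertex $u$ and every $j$ with $e_u<j<J$,*

$$
S_{R_u}(\lambda_j)\le S_{E_u}(\lambda_{j+1}). \tag{7}
$$

**Proof.** The vector $z$ retained at a child is an interior vector of its parent. Hence $e_u$ is nondecreasing towards the root.

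We use induction on the tree. Fix $u$ and $j$, and let $a$ range over the vertices of the subtree rooted at $u$.

*Step 1: locating the exact spectrum.* By the induction hypothesis at the children of $a$, and (4),

$$
0=S_{U_a}(\lambda_{e_a+1},0)\le S_{E_a}(\lambda_{e_a+2},0).
$$

At a leaf this follows from monotonicity. Therefore

$$
P_{\lambda_{e_a+2}}\succeq0\quad\text{on the interior of }E_a. \tag{8}
$$

*Step 2: grouping the reductions.* Define the *level* of $a$ as the least $\ell\in\{0,\dots,s-1\}$ with $j-e_a\le5\cdot2^\ell$, or as $s$ if there is none. Levels are nonincreasing towards the root.

For $0\le\ell\le s+1$, let $E_a^\ell$ be the piece obtained by performing only the reductions of level at least $\ell$. Explicitly, $E_a^\ell=R_a$ if $a$ has level at least $\ell$. Otherwise $E_a^\ell$ is the join of the corresponding pieces of its children, or $E_a$ if $a$ is a leaf. Then

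$$
R_a=E_a^0\subset E_a^1\subset\dots\subset E_a^{s+1}=E_a .
$$

We show that all reductions of one level together cause only one error.

*Step 3: level zero.* If $a$ has level zero, then $j\in\mathcal N(e_a)$, so $S_{R_a}(\lambda_j)=S_{U_a}(\lambda_j)$. Repeated use of (4) gives

$$
S_{E_u^0}(\lambda_j)=S_{E_u^1}(\lambda_j). \tag{9}
$$

*Step 4: level $\ell\ge1$.* Let $j_\ell$ be the least multiple of $2^\ell$ greater than $j$; note that $j_\ell\le J$. Put $\sigma=\lambda_{j_\ell}$ and $Q=(1+h)^{2^\ell}$. Then

$$
\lambda_{j+1}\le\sigma\le Q\lambda_j,\qquad Q\le1+2^{\ell+1}h\le3/2 .
$$

Let $a$ have level $\ell$. Then $j_\ell\in\mathcal N(e_a)$: either $\ell=s$, or $j_\ell-e_a\le6\cdot2^\ell$. Also $j-e_a>5\cdot2^{\ell-1}$, so $j-e_a-2\ge2^{\ell+1}$. Since $Q^2\le Q+1$,

$$
\sigma-\lambda_j\le(Q-1)\lambda_j\le(1-Q^{-2})\lambda_j\le\lambda_j-\lambda_{e_a+2}.
$$

With (8) this gives

$$
P_\sigma\succeq2(\sigma-\lambda_j)M\quad\text{on the interior of }E_a. \tag{10}
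$$

We claim that $R_a$ matches $E_a^{\ell+1}$ at $\sigma$ for every $a$ of level $\ell$. Argue from the leaves upwards. If a child $c$ has level greater than $\ell$, then $R_c=E_c^{\ell+1}$. Otherwise it has level $\ell$, and the claim applies to it. By (10) and Lemma 2.1(ii), $U_a$ matches $E_a^{\ell+1}$; at a leaf these two pieces are equal. Since $R_a$ matches $U_a$, Lemma 2.1(i) proves the claim.

Put $\eta_\ell=8\cdot4^{-p}\,2^{\ell+1}h\lambda_j$. Lemma 2.2 and (10) show that

$$
S_{E_a^\ell}(\lambda)\le S_{E_a^{\ell+1}}(\lambda+\eta_\ell)\qquad(\lambda_j\le\lambda\le\lambda_{j+1}) \tag{11}
$$

at every vertex of level $\ell$. At vertices of higher level, and at leaves of lower level, the two pieces coincide and (11) is trivial. By (4), it then holds at all remaining vertices, with the same $\eta_\ell$.

*Step 5: summing.* We have $\sum_{\ell=1}^s\eta_\ell\le2^{s+5-2p}h\lambda_j\le\lambda_{j+1}-\lambda_j$. Apply (9), and then (11) at $u$ for $\ell=1,\dots,s$. This proves (7). □

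Now join and reduce all the pieces of (1), with any bracketing. The exact piece at the root consists of all pairs $(d,t)$, with boundary $t$ and

$$
K=d^THd+2t\,g^Td+2q(0)t^2,\qquad M=\|d\|^2 .
$$

A vector with $M(v)=0$ lies in $X$, and its components in a join also have $M=0$. Such vectors therefore survive every reduction. In particular the reduced root contains $(0,1)$, so it equals $\mathcal D\times R$ for a subspace $\mathcal D$ of controls.

In an orthonormal basis of $\mathcal D$ we obtain a trust region subproblem of order $O(n_yk)$. Denote its Hessian, gradient, optimal value and multiplier by $H'$, $g'$, $\phi'$ and $\lambda'$. Since $\phi^*\le\phi'\le0$,

$$
\lambda'\Delta^2\le2|\phi^*|. \tag{12}
$$

Call $\lambda>0$ *admissible* if $H'+\lambda I\succ0$ and $d_\lambda=-(H'+\lambda I)^{-1}g'$ has norm at most $\Delta$. By the optimality conditions, every $\lambda>\lambda'$ is admissible and no $\lambda<\lambda'$ is. The small problem is solved in the manner of [17].

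**Algorithm 2** (the reduced subproblem)

1. If $3\beta$ is not admissible, report $|\phi^*|>\beta\Delta^2$ and stop.
2. Bisect $[0,3\beta]$ to an interval $[\lambda_-,\lambda_+]$ of length $\eta\le\varepsilon\alpha/8$, with $\lambda_+$ admissible and $\lambda_-$ zero or not admissible. Put $d_+=d_{\lambda_+}$.
3. If $\lambda_-=0$, return $d_+$.
4. If $H'+\lambda_-I$ is not positive definite, find $z\ne0$ with $z^T(H'+\lambda_-I)z\le0$. Return a point $d_++\theta z$ of norm $\Delta$.
5. Otherwise put $d_-=d_{\lambda_-}$. Return the point $d_++\theta(d_--d_+)$ of norm $\Delta$, with $0\le\theta\le1$.

**Proposition 2.4** *Algorithm 2 gives an answer to (subP) in $O(W)$ operations.*

**Proof.** The count follows after one tridiagonalization of $H'$. A report in step 1 is correct by (12).

Otherwise $\lambda'\le3\beta$. Let $j\ge0$ be the least index with $\lambda_j>\lambda'$. Then $j<J$, and $j>e_u$ at the root $u$ because $\lambda_j$ is regular for $R_u$. By (3) for both problems and Theorem 2.3,

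$$
2\phi'+\lambda'\Delta^2=S_{R_u}(\lambda',1)-2q(0)\le S_{E_u}(\lambda_{j+1},1)-2q(0)\le2\phi^*+\lambda_{j+1}\Delta^2 .
$$

If $j=0$, then $\lambda_{j+1}\le\frac98\varepsilon\alpha$. If $j\ge1$, then $\lambda_{j+1}-\lambda'\le(2h+h^2)\lambda'\le\frac34\varepsilon\lambda'$. Using (12), in both cases

$$
\phi'-\phi^*\le\tfrac34\varepsilon\max\{|\phi^*|,\alpha\Delta^2\}. \tag{13}
$$

Completing the square shows that the returned point $d$ satisfies

$$
2(\phi(d)-\phi')\le(d-d_+)^T(H'+\lambda_+I)(d-d_+)+\lambda_+(\Delta^2-\|d\|^2).
$$

In step 3 the right side is at most $\eta\Delta^2$. In step 4 it is at most $\eta\|d-d_+\|^2\le4\eta\Delta^2$. In step 5,

$$
(H'+\lambda_+I)(d-d_+)=\eta\theta d_-=\eta\,(d-(1-\theta)d_+),
$$

so it is again at most $4\eta\Delta^2$. Thus $\phi(d)-\phi'\le\varepsilon\alpha\Delta^2/4$. Together with (13), this gives (2). □

## 3 Trust region algorithms for DTOC problems

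Since Theorem 2.3 holds for every tree, each algorithm only has to choose a bracketing. The reductions do not involve $\Delta$, and the initial piece is joined last, at query time. To recover $d_i$, we save the matrices expressing each reduced basis in the bases of the children, and apply them along the path from the root to stage $i$.

**Proof of Theorem 1.1.** a) Start with the terminal piece and join the stages $N-1,\dots,1$, reducing each time. A reduced tail contains the zero-control trajectory from every $(w_i,t)$, and these trajectories form its space $X$. It therefore has coordinates $(w_i,t,d')$ with $M=\|d'\|^2$. So it is a single final stage with control $d'$ and cost $\frac12K(w_i,1,d')$. Recovering $d_1$ needs only the last few basis matrices.

b) Store the stages in order at the leaves of a height-balanced binary tree, with a reduced piece at each vertex. An update, including rebalancing, requires $O(\log N)$ vertices to be recomputed from their children. A query joins the root with the terminal and initial pieces and calls Algorithm 2.

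c) We use the standard representation of a queue by two stacks. Split the horizon into a front and a back. Store a reduced piece for each suffix of the front. For the back, store its stages and one reduced piece. Appending a stage takes one join, and deleting the first stage discards one suffix. When the front is empty, a backward sweep turns the back into the new front. Each stage is charged $O(1)$ joins and reductions. A query joins the initial piece, the front, the back and the terminal piece. The first stage has bounded depth in the resulting tree. □

**Corollary 3.1** *Let a symmetric matrix of order $n$ and half-bandwidth $m\ge1$ undergo changes of single entries within the band, keeping spectral norm at most $1$. After $O(nm^3\log^6(1/\varepsilon))$ preprocessing, its smallest eigenvalue can be maintained to within $\varepsilon$ in $O(m^3\log^6(1/\varepsilon)\log n)$ operations per change.*

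**Proof.** Let $H$ be the matrix minus $2I$. Use scalar controls, and let the state hold the previous $m$ controls. Take $g=0$ and $\Delta=1$. Then $2\phi^*$ is the smallest eigenvalue of $H$. Apply Theorem 1.1b with $\alpha=1/2$, $\beta=3/2$ and tolerance $\varepsilon/3$. □

For a single subproblem, $\alpha$ and $\beta$ need not be supplied. They can be computed beforehand by pruning and searching, in the spirit of Megiddo [15] and Frederickson [10].

**Theorem 3.2** *Let $m=n_x+n_y+1$. For all data in (1) and all $\Delta>0$, a number $\beta\ge0$ with $\beta/4\le|\phi^*|/\Delta^2\le\beta$ can be found deterministically in $O(Nm^3)$ operations.*

**Proof.** In the terminal piece, add $\Delta^2t^2$ to $M$ and subtract $2q(0)t^2$ from $K$. Regard the pieces as a chain. The boundary of a piece is now just the vectors $(w,t)$ that it shares with its neighbours. On the space of all compatible tuples,

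$$
K=d^THd+2t\,g^Td,\qquad M=\|d\|^2+\Delta^2t^2\succ0 .
$$

Let $\rho$ be the least nonnegative number with $K+\rho M\succeq0$. Taking $t=1$ shows that $|\phi^*|\le\rho\Delta^2$. If $\rho>0$, choose $(d,t)$ with $M=\Delta^2$ and $K=-\rho\Delta^2$. Then $|t|\le1$, so one of the feasible points $\pm d$ has $2\phi\le-\rho\Delta^2$. Hence

$$
\rho/2\le|\phi^*|/\Delta^2\le\rho,
$$

and it suffices to find $\beta\in[\rho,2\rho]$.

For $\lambda>0$, we can test whether $\rho<\lambda$ by a sweep. Join the pieces in order, check that $\lambda$ is regular, and retain only the minimizers (5). On a chain of $n$ pieces of dimension $O(m)$ this costs $O(nm^3)$.

We shrink the chain in rounds. Round $j\ge1$ uses $\delta=2^{-j}/24$. Below, $\rho$ refers to the current chain and norms are $M$-norms.

(i). In each interior, of dimension $z$, choose orthonormal vectors $y_1,\dots,y_{\lceil z/2\rceil}$ with mutually orthogonal images $\hat Hy_i$. To do so, take each new vector orthogonal to all earlier $y_i$ and $\hat H^2y_i$. Call $\|\hat Hy_i\|$ the *score* of $y_i$.

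(ii). Take as *cuts* $0$, $\infty$ and the $42$-quantiles of all the scores, found by linear-time selection [6]. At most a fraction $1/42$ of the scores lie strictly between consecutive cuts. Test $\delta c$ and $c/\delta$ for each finite positive cut $c$. If $\delta c\le\rho<c/\delta$ for some $c$, stop. Otherwise there are consecutive cuts $a<b$ with $a\le\delta\rho$ and $\rho<\delta b$.

(iii). In each piece, take the span of the $y_i$ with score at most $a$. Let $Y$ be its subspace that is $K$-orthogonal to $X$. Replace the piece by the $M$-orthogonal complement of $Y$.

(iv). If $b<\infty$, find by symmetric elimination a subspace $Y'$ of each new interior, of maximal dimension, on which $K-\frac b2M\succ0$. Replace the piece by the $K$-orthogonal complement of $Y'$.

(v). Group the pieces into consecutive pairs. Join each pair whose interiors both had dimension at most $6m$ at the start of the round.

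*Accuracy.* Restriction cannot increase $\rho$. For $y$ in the direct sum of the spaces $Y$ and any $v$, we have $|K(y,v)|\le a\|y\|\|v\|$. If $v'$ is the orthogonal projection of $v$ onto the complement, then

$$
|K(v)-K(v')|=|K(v-v',v+v')|\le2a\|v\|^2. \tag{14}
$$

So (iii) lowers $\rho$ by at most $2\delta\rho$.

Let $\rho'$ be the value after (iv). Write $v=v'+y$ in the $K$-orthogonal splitting of that step. Then

$$
K(v)\ge-\rho'\|v'\|^2+\tfrac b2\|y\|^2,\qquad \|v'\|^2\le(1+4\delta)\|v\|^2+\Big(1+\frac1{4\delta}\Big)\|y\|^2 .
$$

Since $\rho'\le\delta b$, it follows that $K(v)\ge-(1+4\delta)\rho'\|v\|^2$. A round therefore multiplies $\rho$ by at least $1-6\delta$, and all rounds together multiply it by at least $3/4$.

If the space shrinks to zero, the original $\rho$ was zero. If we stop in round $j$, then $O(j)$ further tests give an upper bound for the current $\rho$ within a factor $3/2$. Multiplying it by $4/3$ gives $\beta$.

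*Progress.* Suppose a piece has $l$ scores at least $b$. Then $\hat H$ has at least $l$ eigenvalues of modulus at least $b$. They are positive, because $\hat H\succeq-\rho I$. By (14), the projection in (iii) is injective on their invariant subspace, and $K-\frac b2M\succ0$ on its image. Hence $\dim Y'\ge l$. Steps (iii) and (iv) thus remove at least

$$
\lceil z/2\rceil-\dim X-\#\{\text{scores of the piece in }(a,b)\}
$$

dimensions, where $\dim X\le2m$.

A join adds at most $m$ to the sum of the two interior dimensions, so $z\le13m$ throughout. For a chain of $n\ge2$ pieces put $\Psi=\sum(z+2m)$, so that $2mn\le\Psi\le15mn$. There are at least $n/3$ pairs. Each is either joined or has a member with $z>6m$. In both cases it lowers $\Psi$ by at least $m$, less its number of scores in $(a,b)$. There are at most $7mn/42$ such scores in all. So $\Psi$ falls by at least $mn/6\ge\Psi/90$, at a cost of $O(m^2\Psi)$.

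Once a single piece remains, $X=0$. Each round then removes at least a third of its dimension $z$, at a cost of $O(z^3)$. Hence round $j$, and any test made in it, costs $O(\vartheta^jNm^3)$ for an absolute $\vartheta<1$. Summing proves the theorem. □

If $\beta=0$, the step $d=0$ is optimal. Otherwise apply Theorem 1.1a with $\alpha=\beta/4$. For each fixed $\varepsilon$ this yields a feasible step with $\phi(d)\le(1-\varepsilon)\phi^*$ in $O(Nm^3)$ operations, for all data. This is the accuracy condition used in the convergence theory of [13, 16], obtained at the order of cost of one Newton step.

## 4 Lower bounds

By a *tail* we mean all of (1) except the initial state and the first stage.

**Theorem 4.1** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$, all $0<\alpha\le\beta$, and $n_x=n_y=m\ge1$.*

a) *There is a tail with this property. Suppose that replacing it by another linear-quadratic tail changes $\phi^*$ by at most $\varepsilon\max\{|\phi^*|,\alpha\Delta^2\}$, for every first stage and radius with $|\phi^*|\le\beta\Delta^2$. Then the replacement has at least $cmk$ scalar controls.*

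b) *Suppose a deterministic algorithm reads the stages once, from last to first, and estimates $\phi^*$ to that accuracy whenever $|\phi^*|\le\beta\Delta^2$. Then it needs at least $cm^2k\log(1/\varepsilon)$ bits of memory.*

**Proof.** Take $\bar w=0$. We use first stages with $w_2=u\,d_{1,1}$ and cost $\frac12\theta d_{1,1}^2$, where $u\in R^m$, $\theta\in R$, and $d_{1,1}$ is the first component of $d_1$. Put

$$
\rho=\max\{0,-\lambda_{\min}(H)\}=\lim_{\Delta\to\infty}2|\phi^*|/\Delta^2 .
$$

After its later states are eliminated, the quadratic part of a tail is $\frac12w^TQw+d^TGw+\frac12d^TDd$. Define $F(\lambda)=G^T(D+\lambda I)^{-1}G-Q$. Let $\lambda>0$ and $D+\lambda I\succ0$. A Schur complement shows that $\rho<\lambda$ if and only if $\theta+\lambda>u^TF(\lambda)u$, and that equality in the latter gives $\rho=\lambda$.

*The tails.* Set

$$
\gamma=\frac{16\pi^2}{\ln(1/\varepsilon)},\qquad n=\Big\lfloor\frac{\ln(\kappa/\sqrt\varepsilon)}{\gamma}\Big\rfloor,\qquad \mu_i=\sqrt\varepsilon\,\alpha\,e^{\gamma(i-1)}\quad(1\le i\le n).
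$$

Then $n=\Omega(k)$ and $e^\gamma\mu_n\le\beta$. Given symmetric matrices $I\preceq C_i\preceq2I$, take $n$ stages that leave the state $w$ unchanged. The $i$-th has cost $\frac12\mu_i\|d\|^2+\sqrt{\mu_i}\,d^TC_i^{1/2}w$, and the terminal cost is zero. For these tails $g=0$, $\phi^*=-\rho\Delta^2/2$, and

$$
F(\lambda)=\sum_{i=1}^n\frac{\mu_iC_i}{\mu_i+\lambda},\qquad \|\lambda F'(\lambda)\|\le2\sum_i\frac{\lambda\mu_i}{(\lambda+\mu_i)^2}=O(1/\gamma). \tag{15}
$$

*Close answers force close functions.* Let a second tail, marked by tildes, satisfy $\tilde D\succeq-2\varepsilon\alpha I$. Suppose that for all $u,\theta$,

$$
\rho,\tilde\rho\le2\beta\quad\Longrightarrow\quad|\rho-\tilde\rho|\le2\varepsilon\max\{\rho,\tilde\rho,2\alpha\}. \tag{16}
$$

Put $\xi=4\sqrt\varepsilon$, and let $\sqrt\varepsilon\alpha\le\lambda\le2\beta$. Given $u$, choose $\theta=u^T\tilde F(\lambda)u-\lambda$, so that $\tilde\rho=\lambda$. Then $\rho\ge(1-\xi)\lambda$, either trivially or by (16). Hence

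$$
u^T\big(\tilde F(\lambda)-F((1-\xi)\lambda)\big)u\le\xi\lambda .
$$

Scaling $u$ gives $\tilde F(\lambda)\preceq F((1-\xi)\lambda)$. The same holds with the tails exchanged. By (15),

$$
\|F(\lambda)-\tilde F(\lambda)\|=O(\sqrt\varepsilon/\gamma)\qquad(\sqrt\varepsilon\alpha\le\lambda\le\beta). \tag{17}
$$

*Recovering the coefficients.* We use a Loewner matrix, a standard tool of realization theory [14]. Let $\nu=\varepsilon^{1/4}$, which is less than $\gamma/2$ for small $\varepsilon$, and let $\mu_l'=e^\nu\mu_l$. Define $\mathcal L$ by its blocks

$$
\mathcal L_{jl}=\sqrt{\mu_j\mu_l'}\;\frac{F(\mu_j)-F(\mu_l')}{\mu_l'-\mu_j}\qquad(1\le j,l\le n),
$$

and define $\tilde{\mathcal L}$ likewise. The scalar factor has modulus $1/(2\sinh(|(l-j)\gamma+\nu|/2))$. Its row and column sums are $O(1/\nu+1/\gamma^2)=O(1/\nu)$. By (17),

$$
\|\mathcal L-\tilde{\mathcal L}\|=O(\varepsilon^{1/4}/\gamma).
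$$

Let $\chi(x)=1/(2\cosh(x/2))$, $\Theta_{ji}=\chi((j-i)\gamma)$ and $\Theta'_{li}=\chi((l-i)\gamma+\nu)$. Substituting (15) gives

$$
\mathcal L=(\Theta\otimes I)\,\mathrm{diag}(C_i)\,(\Theta'\otimes I)^T .
$$

We have $\chi(x)=\int e^{\mathrm ix\omega}(2\cosh\pi\omega)^{-1}d\omega$. Keeping only $|\omega|\le\pi/\gamma$ and using Parseval's identity,

$$
a^T\Theta a=\int\frac{|\sum_ja_je^{\mathrm ij\gamma\omega}|^2}{2\cosh\pi\omega}\,d\omega\ge\frac\pi\gamma e^{-\pi^2/\gamma}\|a\|^2=\frac{\pi\varepsilon^{1/16}}{\gamma}\|a\|^2 .
$$

Since $|\chi'(x)|\le e^{-|x|/2}$, also $\|\Theta-\Theta'\|=O(\nu/\gamma)$. For small $\varepsilon$, both inverses thus have norm at most $\gamma\varepsilon^{-1/16}$. As $\gamma\to0$ with $\varepsilon$, we conclude that

$$
\big\|\mathrm{diag}(C_i)-(\Theta\otimes I)^{-1}\tilde{\mathcal L}\,(\Theta'\otimes I)^{-T}\big\|\le\varepsilon^{1/8}. \tag{18}
$$

*Part a).* Take $C_i=I$. Letting $\Delta\to\infty$ shows that a replacement satisfies (16). The choice $u=0$, $\theta=0$ shows that $\tilde D\succeq-2\varepsilon\alpha I$. By (18), $\tilde{\mathcal L}$ has rank $nm$. But

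$$
\tilde{\mathcal L}_{jl}=\sqrt{\mu_j}\,\tilde G^T(\tilde D+\mu_jI)^{-1}\cdot(\tilde D+\mu_l'I)^{-1}\tilde G\sqrt{\mu_l'},
$$

so its rank is at most the order of $\tilde D$, which is the number of scalar controls.

*Part b).* Two of our tails that leave the same memory state produce the same output for every first stage. They therefore satisfy (16), and (18) gives $\max_i\|C_i-\tilde C_i\|\le\varepsilon^{1/8}$.

The set $\{C:I\preceq C\preceq2I\}$ is a ball of radius $1/2$ in a normed space of dimension $m(m+1)/2$. By comparing volumes, it contains at least $(2\varepsilon^{1/8})^{-m(m+1)/2}$ points at mutual distance greater than $\varepsilon^{1/8}$. Choosing each $C_i$ among these points forces at least $(2\varepsilon^{1/8})^{-nm(m+1)/2}$ distinct memory states. Taking logarithms completes the proof. □

## 5 Concluding remarks

For small $\varepsilon$, a cost-to-go for the trust region subproblem needs $\Theta(n_y\log(1/\varepsilon)\log(\kappa/\varepsilon))$ controls in the worst case. This size can be maintained through any number of joins, in any order. Theorem 2.3 does not use the chain structure, so it also applies to problems assembled along a tree with small boundaries.

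There are three limitations. First, the interval $[\alpha,\beta]$ must be fixed before a sweep or a sequence of updates. Theorem 4.1 shows that a single sweep cannot avoid depending on it. Second, the updates in Theorem 1.1 are changes to the model (1). Changing one control in (P) can alter the linearization at every stage, so the savings apply when only a few stages are changed or relinearized. Third, the upper bounds assume exact arithmetic. We have not analysed rounding errors or run numerical tests, and we do not claim a bit bound matching Theorem 4.1b.
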